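# The Exact Bit Budget of Oblivious Quantization for Gaussian Compressed Sensing at Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chou showed that $l^0$ and $l^\tau$ minimization recover sparse vectors from coarsely $\Sigma\Delta$-quantized measurements, and estimated the accuracy obtainable from a given bit budget. We determine, to first order, the smallest budget over all quantizers that do not know the measurement matrix. The matrix is Gaussian, and all $k$-sparse vectors in the unit ball of $\mathbb{R}^N$ must be recovered to accuracy $(k/N)^\alpha$, where $\alpha>0$ is fixed, $k\to\infty$, and $k\le N^c$ for a fixed $c<1$. In units of $k\log_2(N/k)$ bits, the Kolmogorov entropy of this class is $1+\alpha$. We prove that the threshold is $2(1+\alpha)$ for arbitrary quantizers, and $2(1+\sqrt\alpha)^2$ for quantizers with convex cells, which include all greedy $\Sigma\Delta$ and noise-shaping schemes. The second threshold is attained by one-bit noise shaping followed by $l^0$ minimization, or by $l^\tau$ minimization with $\tau$ a small multiple of $1/\log(N/k)$. Both lower bounds hold for any number of measurements and any decoder.**

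## I. Introduction

A quantizer in a compressed sensing system sees the measurements, but usually not the matrix that produced them. This paper computes how many bits that restriction costs.

Let $\Sigma_k^N$ be the set of vectors in $\mathbb{R}^N$ with at most $k$ nonzero entries, and let $\mathcal X:=\{x\in\Sigma_k^N:\|x\|_2\le1\}$. The matrix $\Phi$ is $m\times N$ with i.i.d. $\mathcal N(0,1)$ entries. An *$R$-bit quantizer* is a Borel map $Q$ on $\mathbb{R}^m$ taking at most $2^R$ values, and its *cells* are the preimages of these values. It is *oblivious* if it is chosen independently of $\Phi$. This is the universality requirement of [20]. The decoder knows $\Phi$ and $Q$, and it has *accuracy* $\epsilon$ if it recovers every $x\in\mathcal X$ from $Q(\Phi x)$ with $l^2$ error at most $\epsilon$.

Write $L:=\ln(N/k)$. All our results concern the limit

$$k\to\infty,\qquad \ln k\le C_0L,\qquad \epsilon=(k/N)^\alpha,\qquad R=\rho\,k\log_2(N/k),\tag{1}$$

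with $C_0,\alpha,\rho>0$ fixed. Thus $\epsilon=e^{-\alpha L}$ and there are at most $e^{\rho kL}$ cells. Constants may depend on the fixed parameters, but never on $m$ or $Q$. "With high probability" means with probability tending to one.

Güntürk et al. [15] introduced $\Sigma\Delta$ quantization to compressed sensing. Chou [7] removed their support recovery stage by minimizing $\|z\|_0$ or $\|z\|_\tau$ under a quantization constraint, and obtained root-exponential accuracy in $R/k$ for bounded measurements. Saab, Wang and Yılmaz achieved root-exponential accuracy with a convex decoder [21], and accuracy $2^{-cR/(k\log N)}$ after a further encoding stage [20]. Exponential accuracy is also known for adaptive thresholds that use $\Phi$ [2], and for distributed noise shaping [8], [17], which is nearly optimal for Gaussian frames [9].

These results are measured against the Kolmogorov entropy of $\mathcal X$, which corresponds to $\rho=1+\alpha$ (see [4], [20]). A quantizer that knows $\Phi$ attains this value by first solving for $x$. Stronger lower bounds are known for memoryless scalar quantization [4], and for linear sketches of vectors that are not exactly sparse [11]. For general oblivious quantizers on $\mathcal X$, we know of no published lower bound beyond the entropy.

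We show that the critical values of $\rho$ are as follows.

| Quantizer | Critical $\rho$ | Proved in |
|---|---|---|
| may depend on $\Phi$ | $1+\alpha$ | classical |
| oblivious | $2(1+\alpha)$ | Theorems II.3, V.1 |
| oblivious, convex cells | $2(1+\sqrt\alpha)^2$ | Theorems II.2, V.1 |

Above the critical value, some quantizer in the class has accuracy $\epsilon$ with high probability. Below it, every quantizer in the class fails with high probability, for every $m$ and every decoder.

The cells are convex whenever each output is obtained by rounding an affine function of the measurements, with coefficients that may depend on earlier outputs. The last line therefore covers memoryless scalar quantization, both $\Sigma\Delta$ methods of [7], and beta encoders. It also covers nearest-neighbor vector quantizers. At accuracy $k/N$, all of these need at least four times the entropy.

Section II proves the upper bounds, using known constructions with suitably chosen parameters. The main contribution is the pair of lower bounds. Section III attaches to any quantizer a profile that records how its bits are distributed over scales, and shows that convex cells have a nearly convex profile. Section IV produces two sparse vectors with the same quantization at any scale where the profile falls too slowly. Section V shows that such a scale exists below the critical budget.

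## II. Noise Shaping, Binning and Non-Convex Decoding

A Gaussian matrix with only $O(k)$ rows is badly conditioned on sparse vectors, but only by a power of $N/k$. Non-convex decoders tolerate this (compare [6], [7]). We need the value of the power.

**Lemma II.1.** *Fix $1\le\nu<\mu$ and $v>0$ with $(\mu-\nu)v>\nu$. Let $A$ be a $p\times N$ standard Gaussian matrix with $p=\lceil\mu k\rceil$. With high probability,*

$$e^{-vL}\sqrt p\,\|z\|_2\le\|A^Iz\|_2\le L\sqrt p\,\|z\|_2$$

*for all $z$ with $\|z\|_0\le\nu k$ and all submatrices $A^I$ obtained by deleting at most $k/L$ rows.*

*Proof:* Put $n=\lfloor\nu k\rfloor$. There are at most $e^{n(L+1)}$ supports of size $n$. Each $p\times n$ submatrix has norm greater than $\sqrt p+\sqrt n+\lambda$ with probability at most $e^{-\lambda^2/2}$. Taking $\lambda=2\sqrt{n(L+1)}$ gives the upper bound.

On the unit sphere of each support, take an $(e^{-vL}/L)$-net with at most $(3Le^{vL})^n$ points. Suppose the upper bound holds and the lower bound fails. Then $\|A^Iz_0\|_2\le2e^{-vL}\sqrt p$ for a net point $z_0$ and a set $I$ of $p'=\lceil p-k/L\rceil$ rows. For fixed $z_0$ and $I$ this has probability at most $(Ce^{-vL})^{p'}$. The union bound is

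$$e^{n(L+1)}(3Le^{vL})^n\,2^p\,(Ce^{-vL})^{p'}=e^{(\nu-(\mu-\nu)v+o(1))kL}\to0 .\qquad■$$

We use the distributed beta encoder of Chou and Güntürk [8], [9]. Fix $1<\beta<2$ and split the $m=p\ell$ measurements $y=\Phi x$ into $p$ blocks of length $\ell$. In each block, start from $u_0=0$ and set

$$q_i=L^2\operatorname{sign}(y_i+\beta u_{i-1}),\qquad u_i=\beta u_{i-1}+y_i-q_i ,\tag{2}$$

with $\operatorname{sign}0=1$. This uses one bit per measurement and has convex cells. Let $\overline K_q$ be the closure of the cell of $q$. The decoder is that of [7], with the cell as its constraint:

$$x^{\tau}\in\operatorname*{Argmin}_{\Phi z\in\overline K_q,\ \|\Phi z\|_2\le3\sqrt m}\|z\|_\tau .\tag{3}$$

**Theorem II.2.** *Assume (1) and $\rho>2(1+\sqrt\alpha)^2$. There are a constant $c>0$ and parameters $\beta,p,\ell$, with $m=p\ell\le R$ for large $k$, such that the following holds with high probability. For all $x\in\mathcal X$ and $0\le\tau\le c/L$, every minimizer in (3) satisfies $\|x^\tau-x\|_2\le\epsilon$.*

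*Proof:* Put $v=\sqrt\alpha$, so that $2(1+1/v)(\alpha+v)=2(1+\sqrt\alpha)^2$. By continuity we can choose $\nu>2$, $\mu>\nu$, $\alpha'>\alpha$ and $1<\beta<2$ with

$$(\mu-\nu)v>\nu,\qquad \mu(\alpha'+v)<\rho\log_2\beta .$$

Take $p=\lceil\mu k\rceil$ and $\ell=\lceil(\alpha'+v)L/\ln\beta\rceil$. Then $2kL\le m\le R$ for large $k$. The norm estimate in the proof of Lemma II.1 gives $\|\Phi x\|_2\le3\sqrt m$ on $\mathcal X$ with high probability, so $x$ is feasible.

If $|y_i|\le(2-\beta)L^2$ throughout a block, induction in (2) gives $|u_i|\le L^2$, however ties are broken. Hence

$$\Big|\sum_{i=1}^\ell\beta^{-i}(y_i-q_i)\Big|=\beta^{-\ell}|u_\ell|\le L^2e^{-(\alpha'+v)L}.$$

A vector of norm at most $3\sqrt m$ violates the amplitude condition in $O(m/L^4)=O(k/L^3)$ blocks. Let $I$ be the set of blocks in which neither $\Phi x$ nor $\Phi x^\tau$ violates it.

Combine the rows of $\Phi$ in each block with the weights $\beta^{-i}$, normalized to unit length. This gives a $p\times N$ standard Gaussian matrix $A$, to which Lemma II.1 applies. For $z=x^\tau-x$ we have

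$$\|A^Iz\|_2\le4L^2\sqrt p\,e^{-(\alpha'+v)L}.\tag{4}$$

If $\tau=0$, then $z$ is $2k$-sparse and $\|z\|_2\le4L^2e^{-\alpha'L}\le\epsilon$.

For $\tau>0$ we use the blocking argument of [7, Theorem III.2]. Let $T\supset\operatorname{supp}x$ have size $k$. Split $T^c$ into sets $T_1,T_2,\dots$ of size $J=\lfloor(\nu-1)k\rfloor$, in order of decreasing $|z(i)|$. Minimality gives $\|z_{T^c}\|_\tau\le\|z_T\|_\tau$, so for small enough $c$,

$$\sum_{i\ge2}\|z_{T_i}\|_2\le J^{1/2-1/\tau}\|z_{T^c}\|_\tau\le(k/J)^{1/\tau-1/2}\|z_T\|_2\le\frac{e^{-vL}}{2L}\|z_T\|_2 .$$

Lemma II.1 and (4) now give $\|z_{T\cup T_1}\|_2\le4L^2e^{-\alpha'L}+\frac12\|z_T\|_2$. Thus $\|z\|_2\le16L^2e^{-\alpha'L}\le\epsilon$. ■

Non-convex cells do better. The construction is random binning [23]. Disconnected cells were used for quantized random measurements in [3].

**Theorem II.3.** *Assume (1) and $\rho>2(1+\alpha)$. There are an oblivious $R$-bit quantizer with $m=O(k)$ and a decoder that have accuracy $\epsilon$ with high probability.*

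*Proof:* Choose $v>0$ with $2(1+\alpha+v)<\rho$. Apply Lemma II.1 to $A=\Phi$, with $\nu=2$ and $\mu$ large. Round $\Phi x$ to the lattice $\Delta\mathbb Z^m$, where $\Delta=\epsilon e^{-vL}$. By the lemma, two vectors of $\mathcal X$ with the same rounded value are within $\epsilon$ of each other.

The set $\mathcal X$ has a $(\Delta/L)$-net, taken support by support, with at most $(eN/k)^k(3L/\Delta)^k$ points. Each rounded value lies within $2\Delta\sqrt m$ of the image of a net point, and a ball of this radius contains at most $C^m$ lattice points. So at most $e^{(1+\alpha+v+o(1))kL}$ rounded values occur.

Give the lattice points independent uniform labels from a set of size $\lfloor2^R\rfloor$. Two of the occurring values share a label with probability at most $e^{(2(1+\alpha+v)-\rho+o(1))kL}\to0$. By Fubini's theorem, one fixed labeling works with high probability over $\Phi$. The quantizer outputs the label, and the decoder returns any consistent element of $\mathcal X$. ■

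## III. The Profile of a Quantizer

From now on $Q$ is a fixed quantizer with at most $e^{\rho kL}$ cells. Let $\gamma$ be the standard Gaussian measure on $\mathbb{R}^m$, let $y\sim\gamma$, and let $K(y)$ be the cell containing $y$. Cells of measure zero are ignored.

For $0<s\le1$, a random vector $W\sim\mathcal N(0,(1-s^2)I)$ is an *$s$-approximation* of $y$ if $y-W\sim\mathcal N(0,s^2I)$ is independent of $W$. Equivalently,

$$W=(1-s^2)y+s\sqrt{1-s^2}\,\xi,\qquad\xi\sim\gamma\text{ independent of }y.\tag{5}$$

**Definition III.1.** For a cell $K$, put

$$P_K(w,s):=\gamma\big((K-w)/s\big),\qquad Z_K(w,s):=\sqrt{2\ln(1/P_K(w,s))},$$

and $P_K(w,0):=\mathbf 1_K(w)$. Let $\zeta_y(s):=\mathbb E[Z_{K(y)}(W,s)\mid y]$, where $W$ is an $s$-approximation of $y$. The *profile* of $Q$ at $y$ is

$$f_y(u):=\frac{\zeta_y(e^{-uL})^2}{2kL},\qquad u\ge0 .$$

Thus $f_y(u)$ measures, in units of $kL$, the information left in $Q(y)$ once $y$ is known to precision $(k/N)^u$.

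**Lemma III.2.** *Let $\lambda>0$ and $0<s'\le s\le1$.*

*a. $Z_K(\cdot,s)$ is $(1/s)$-Lipschitz.*

*b. If $W$ is an $s$-approximation, then $\mathbb P(|Z_{K(y)}(W,s)-\zeta_y(s)|>\lambda)\le2e^{-\lambda^2/2}$.*

*c. $\mathbb P(\zeta_y(s)<\zeta_y(s')-3\lambda)\le5e^{-\lambda^2/2}$.*

*d. $\mathbb P(\zeta_y(1)^2>2\rho kL+\lambda^2)\le e^{-\lambda^2/2}$.*

*Proof:* Let $\bar\xi$ be the mean of $\gamma$ conditioned on a set $B$. Jensen's inequality applied to $e^{\langle\bar\xi,\xi\rangle}$ gives

$$\|\bar\xi\|_2^2\le2\ln(1/\gamma(B)).\tag{6}$$

For $B=(K-w)/s$ we have $\nabla_w\ln P_K=\bar\xi/s$, and (a) follows. Part (b) follows from (a), (5) and Gaussian concentration.

For (c), write $y=W+\sqrt{s^2-s'^2}\,\xi_1+s'\xi_2$ with independent summands, and put $W'=y-s'\xi_2$. Given $(W,W')$, the cell of $y$ equals $K$ with probability $P_K(W',s')$. So the ratio $P_{K(y)}(W,s)/P_{K(y)}(W',s')$ has mean one. By Markov's inequality, $Z_{K(y)}(W,s)\ge Z_{K(y)}(W',s')-\lambda$ except with probability $e^{-\lambda^2/2}$. Now apply (b) twice.

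Finally, $\zeta_y(1)^2=2\ln(1/\gamma(K(y)))$, so (d) follows by counting cells. ■

By (c) and (d), $0\le f_y\le\rho+o(1)$ on any fixed finite set, with high probability. To use (b) in many directions at once, we need an argument of Schechtman [22].

**Lemma III.3.** *Let $H:\mathbb{R}^m\to\mathbb{R}$ be 1-Lipschitz and let $E$ be an $m\times d$ standard Gaussian matrix. With probability at least $1-2e^{-\lambda^2/2}$, the oscillation of $a\mapsto H(Ea)$ on the unit sphere is at most $C(\sqrt d+\lambda)$.*

*Proof:* For unit vectors $a,a'$, the vectors $E(a+a')$ and $E(a-a')$ are independent. Given the first, $H(Ea)-H(Ea')$ is an odd 1-Lipschitz function of the second. It is therefore centered and subgaussian with parameter $\|a-a'\|_2$. Apply Dudley's inequality [24, Theorem 8.1.6]. ■

The next result is the only place where convexity of the cells enters the lower bound. It is an averaged relative of the B-theorem [10] that needs no symmetry. The covariance monotonicity in its proof is familiar from stochastic localization, see [13].

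**Proposition III.4.** *Suppose that the cells of $Q$ are convex, and let $U\subset(0,\infty)$ be a fixed finite set. With high probability, $f_y$ is within $o(1)$ on $U$ of a convex function.*

*Proof:* We use the Brascamp–Lieb inequality [5] in the following form: conditioning a Gaussian vector on a convex set does not increase its covariance matrix. For $s=e^{-b}<1$ and an $s$-approximation $W$, define

$$F_K(b):=\mathbb E[-\ln P_K(W,s)\mid y\in K],\qquad e_K:=\mathbb E[\|y\|_2^2\mid y\in K]-m .$$

*Step 1: $F_K$ is nearly convex.* Condition on $y\in K$. By (5), $W$ is the output of a Gaussian channel with input $y$ and signal-to-noise ratio $\mathrm{snr}=e^{2b}-1$. Let $\mathcal I$ be the mutual information of this channel and $V$ the posterior covariance of $y$. By [16], [19],

$$\frac{d\mathcal I}{d\,\mathrm{snr}}=\tfrac12\mathbb E\operatorname{tr}V,\qquad\frac{d}{d\,\mathrm{snr}}\mathbb E\operatorname{tr}V=-\mathbb E\operatorname{tr}V^2 .$$

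The posterior is $\mathcal N(W,s^2I)$ conditioned on $K$, so $0\preceq V\preceq e^{-2b}I$. Hence

$$\frac{d^2\mathcal I}{db^2}=2e^{2b}\,\mathbb E\operatorname{tr}(V-e^{2b}V^2)\ge0 .$$

The conditional law of $W$ has density $P_K(w,s)/\gamma(K)$ with respect to $\mathcal N(0,(1-s^2)I)$. Its relative entropy is therefore $\ln(1/\gamma(K))-F_K(b)$. By (5), its differential entropy is $\mathcal I+\frac m2\ln(2\pi es^2(1-s^2))$ and its second moment is $(1-s^2)(m+(1-s^2)e_K)$. Computing the relative entropy from these gives

$$0\le\ln\frac1{\gamma(K)}-F_K(b)=mb-\mathcal I+\tfrac12(1-e^{-2b})e_K .\tag{7}$$

Thus $F_K(b)-\frac12e^{-2b}e_K$ is convex in $b$.

The Brascamp–Lieb inequality and (6) give $e_K\le2\ln(1/\gamma(K))$. Also $\sum_K\gamma(K)e_K=0$, since the cells partition $\mathbb{R}^m$. It follows that $\mathbb E|e_{K(y)}|\le4\rho kL$. For $b=uL$ with $u\in U$, the correction $e^{-2b}e_{K(y)}$ is therefore $o(kL)$ with high probability.

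*Step 2: the profile is nearly constant on each cell.* We may assume $0<P_K<1$. Let $\xi\sim\mathcal N(0,1)$ be independent of $W$, and define $H$ by $P_K(w,s)=\mathbb P(\xi\ge H(w))$. Ehrhard's inequality [12] says that the inverse normal distribution function of $\gamma(B)$ is concave under Minkowski combinations of convex sets $B$. Applied to translates of $K/s$, it shows that $H$ is convex.

Condition the Gaussian pair $(W,\xi)$ on the convex set $\{\xi\ge H(W)\}$. Then $W$ has the same law as it has given $y\in K$, and $\operatorname{Var}\xi\le1$. For real $a$, the two functions

$$\mathbb E[\xi\mid\xi\ge a]\qquad\text{and}\qquad\sqrt{-2\ln\mathbb P(\xi\ge a)}$$

are continuous, tend to $0$ as $a\to-\infty$, and equal $a+o(1)$ as $a\to\infty$. So their difference is bounded. Taking $a=H(W)$ gives $\operatorname{Var}(Z_K(W,s)\mid y\in K)\le C$.

Since $2F_K$ is the conditional second moment of $Z_K$, the difference $\zeta_y(s)-\sqrt{2F_{K(y)}(b)}$ is bounded in mean square. By (7) and Lemma III.2(d), $F_{K(y)}=O(kL)$ with high probability. Hence $f_y(u)=F_{K(y)}(uL)/(kL)+o(1)$ on $U$ with high probability, and Step 1 finishes the proof. ■

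## IV. Collisions of Sparse Vectors

We will construct a weight on tuples of columns that is positive only when two sparse vectors collide. To find such a tuple in $\Phi$, we use the following form of the fractional expectation threshold theorem of Frankston, Kahn, Narayanan and Park, which builds on [1].

**Theorem IV.1** ([14])**.** *There is an absolute constant $C_1$ with the following property. Let $D\ge2$, and let $S$ be a random subset of a finite set, with $|S|\le D$ and $\mathbb P(T\subset S)\le p^{|T|}$ for all $T$. Retain each element of the set independently with probability $\min(1,C_1p\ln D)$. With probability at least $1/2$, the retained set contains a set in the support of the law of $S$.*

**Corollary IV.2.** *Let $X\ge0$ be a function of $D\ge2$ independent standard Gaussian vectors $\xi_1,\dots,\xi_D$. Let $0<c\le1\le\kappa$, and suppose that*

$$\mathbb EX\ge c,\qquad\mathbb E[X\mid(\xi_i)_{i\in G}]\le\kappa^{|G|}\quad\text{for all }G\ne\emptyset .$$

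*Then with probability at least $1/4$, a sample of $\lceil32C_1\kappa D\ln D/c\rceil$ independent standard Gaussian vectors contains $D$ distinct members on which, in some order, $X>0$.*

*Proof:* Take $D$ independent pools of $n$ Gaussian vectors, and let $n\to\infty$ with everything else fixed. The function $X$ is bounded by $\kappa^D$. McDiarmid's inequality and a union bound over $(n+1)^D$ choices show that, with probability tending to one:

- the average of $X$ over all transversals of the pools is at least $c/2$;
- its average over the transversals containing any given partial transversal $T\neq\emptyset$ is at most $2\kappa^{|T|}$.

A transversal drawn with probability proportional to $X$ then satisfies the hypothesis of Theorem IV.1 with $p=4\kappa/(cn)$.

Retention is independent of the vectors, so the retained vectors are i.i.d. Their expected number is $4C_1\kappa D\ln D/c$, and their number exceeds eight times this with probability at most $1/8$. The probability in the statement is thus at least $1/2-1/8-o(1)$. ■

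**Definition IV.3.** Put $n:=2C_0+2$ and $\delta:=1/(64(n+1))$. Fix $0<\eta<1$ and $0<h\le\eta/8$. A scale $u\ge0$ is *light* for $y$ if

$$f_y(u)-f_y(u+h)\le\delta,\tag{8}$$

$$f_y(u)-f_y(u+v)\le2v+2-\eta\quad\text{for all }v\in\{h,2h,\dots\}\text{ with }v\le\rho+h.\tag{9}$$

In (9), the term $2$ accounts for the choice of two supports. The term $2v$ accounts for the choice of their coefficients to relative precision $e^{-vL}$.

**Proposition IV.4.** *Assume (1) and fix $c_0>0$. Suppose that some scale $u$, not depending on $y$, is light with probability at least $c_0$. Then with high probability over $\Phi$ there are unit vectors $x,x'\in\Sigma_k^N$ with*

$$Q(\Phi x)=Q(\Phi x'),\qquad\|x-x'\|_2=\sqrt2\,e^{-uL}.$$

*Proof:* Put

$$t=e^{-uL},\quad d=k-1,\quad\theta=\eta/32,\quad d'=\lfloor(1-\theta)d\rfloor,\quad\kappa=e^{(1-\theta)L}.$$

The two vectors will share one entry equal to $\sqrt{1-t^2}$. Their other entries will lie on disjoint sets of size $d$.

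*Step 1: the coefficients.* Let $M=\lceil e^{\rho L}\rceil$. Some sphere centered at the origin contains at least $M^d/(4dM^2)$ of the integer points of $[M,2M)^d$. Rescale these points to obtain a set $\mathcal C$ of unit vectors. Any two entries of a vector in $\mathcal C$ have ratio at most $2$.

For $a,a'\in\mathcal C$ write

$$r=\langle a,a'\rangle>0,\qquad\sigma=\sqrt{1-r^2},\qquad\bar\sigma=\max(\sigma,e^{-\rho L}).$$

There are at most $4dM^2=e^{O(L)}$ possible values of $\sigma$. Let $\omega$ be the law of $\sigma$ when $a,a'$ are independent and uniform on $\mathcal C$. We have $\|a-a'\|_2\le\sqrt2\,\sigma$, and a ball of radius $\varrho\sqrt d$ contains at most $(C(\varrho+1))^d$ integer points. Therefore

$$\omega([0,\sigma])\le4dM^2\big(C(\sigma+1/M)\big)^d\le e^{O(k+L)}\bar\sigma^{\,k}.\tag{10}$$

*Step 2: good configurations.* Take, independently, $g\sim\mathcal N(0,(1-t^2)I)$, an $m\times d$ standard Gaussian matrix $E$, and $a$ uniform on $\mathcal C$. Then $y=g+tEa$ has law $\gamma$ and is independent of $a$. Put

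$$\pi(K):=P_K(g,t)=\mathbb P(y\in K\mid g,a).$$

For a fixed cell $K$ and a set $G$ of $d'$ columns of $E$, define

$$\Lambda_{G,K}:=\frac{\mathbb P(y\in K\mid g,a,E_G)}{\pi(K)}=\frac{P_K(g+tE_Ga_G,\ t\|a_{G^c}\|_2)}{\pi(K)},$$

and let $\tilde\Lambda_{G,K}:=\Lambda_{G,K}\mathbf 1\{\Lambda_{G,K}\le e^{2\delta kL}\}$. For each $G$ with $1\le|G|\le d'$, fix a superset $G^+$ of size $d'$ and define

$$T_{G,K}:=\mathbb E[\tilde\Lambda_{G^+,K}\mid g,a,E_G].$$

Call $(g,E,a)$ *good* if the following hold for $K=K(y)$:

- **(A)** $\Lambda_{G,K}\le e^{2\delta kL}$ whenever $|G|=d'$.
- **(B)** $P_K(g+trEa',\,t\sigma)\le\bar\sigma^{-2k}e^{(2-\eta/2)kL}\pi(K)$ for every $a'\in\mathcal C$.
- **(C)** $T_{G,K}\le\kappa^{|G|}$ whenever $1\le|G|\le d'$.

We claim that this has probability at least $c_0-o(1)$.

Fix $a$, and choose $\lambda$ with $k+L=o(\lambda^2)$ and $\lambda^2=o(kL)$. In each of the pairs $(W,s)$ given by

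$$(g,t),\qquad(g+tE_Ga_G,\ t\|a_{G^c}\|_2)\ \ \text{for }|G|=d',\qquad(g+trEa',\ t\sigma)\ \ \text{for }a'\ne a,$$

the vector $W$ is an $s$-approximation of $y$. Apply Lemma III.2(b) to all pairs of the first two kinds, and to one $a'$ for each value of $\sigma$. These are $e^{O(k+L)}$ events.

Every $a'$ with a given $\sigma$ has the form $ra+\sigma a''$, with $a''$ a unit vector orthogonal to $a$. Given $g$ and $Ea$, the cell $K$ is fixed and the restriction of $E$ to $a^\perp$ is standard Gaussian. By Lemma III.2(a),

$$Z_K(g+tr^2Ea+tr\sigma Ea'',\ t\sigma)$$

is a 1-Lipschitz function of $Ea''$. So Lemma III.3 extends the estimate to all $a'$. With high probability, $Z_K(W,s)=\zeta_y(s)+O(\lambda)$ for all the listed pairs at once.

Next apply Lemma III.2(c) to every two radii among these $s$, the radius $1$, and the radii $te^{-vL}$ with $v$ as in (9). Together with Lemma III.2(d), this shows that with high probability all the corresponding values of $\zeta_y$ are at most $\sqrt{2\rho kL}+O(\lambda)$. In particular $\pi(K)\ge e^{-2\rho kL}$. Since $\lambda\sqrt{kL}=o(kL)$, it also shows that

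$$\ln\frac{P_K(W,s)}{\pi(K)}\le\big(f_y(u)-f_y(u+v)+o(1)\big)kL\qquad\text{whenever }s\ge te^{-vL}.\tag{11}$$

Suppose in addition that $u$ is light for $y$. For $|G|=d'$ we have $\|a_{G^c}\|_2\ge\sqrt\theta/2\ge e^{-hL}$, so (8) and (11) give (A). If $\sigma\le e^{-\rho L}$, the right side of (B) is at least one. Otherwise let $v$ be the smallest positive multiple of $h$ with $e^{-vL}\le\sigma$. By (9), the right side of (11) is at most

$$2k\ln(1/\sigma)+(2-\eta+2h+o(1))kL,$$

which gives (B).

It remains to treat (C). Fix $g$, $a$, $K$ and $G$, and let $j=|G|$. The variable $\tilde\Lambda=\tilde\Lambda_{G^+,K}$ is a function of the standard Gaussian vector $E_{G^+}a_{G^+}/\|a_{G^+}\|_2$. Its conditional expectation $T=T_{G,K}$ is its image under the Ornstein–Uhlenbeck operator with correlation $\chi$, where

$$\chi^2=\|a_G\|_2^2/\|a_{G^+}\|_2^2\le8j/k .$$

Nelson's hypercontractive inequality [18] states that $\|T\|_{n+1}\le\|\tilde\Lambda\|_{1+n\chi^2}$. Since $\mathbb E\tilde\Lambda\le1$ and $\tilde\Lambda\le e^{2\delta kL}$, the right side is at most $e^{16\delta njL}$. Hence

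$$\begin{aligned}\mathbb P\big(y\in K,\ \text{(A)},\ T>\kappa^j\mid g,a\big)&\le\pi(K)\,\mathbb E[T\,\mathbf 1\{T>\kappa^j\}]\\&\le\pi(K)\,\kappa^{-jn}e^{16\delta n(n+1)jL}\\&\le\pi(K)\,e^{-jnL/2}\le\pi(K)\,k^{-j}e^{-jL}.\end{aligned}$$

The last step uses $\ln k\le C_0L$. The sum over all $K$ and $G$ is $o(1)$, which proves the claim.

*Step 3: the weight.* With probability at least $c_0/3$, the vector $g$ satisfies $\mathbb P(\text{good}\mid g)\ge c_0/2$. Fix such a $g$. Let $E'$ be an independent copy of $E$, and define

$$\psi_E(K):=\mathbb P_a\big(g+tEa\in K,\ (g,E,a)\text{ good}\big),\qquad X:=\sum_K\frac{\psi_E(K)\psi_{E'}(K)}{\pi(K)} .$$

If $X>0$, then $g+tEa$ and $g+tE'a'$ lie in the same cell for some $a,a'\in\mathcal C$. By the Cauchy–Schwarz inequality,

$$\mathbb EX\ge\Big(\sum_K\mathbb E\psi_E(K)\Big)^2\ge c_0^2/4 .$$

For the second moment, write

$$\mathbb E[\psi_E(K)\psi_E(K')]=\sum_\sigma\omega(\sigma)\Gamma_\sigma(K,K').$$

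Here $\Gamma_\sigma(K,K')$ is the probability, given that the pair $(a,a')$ has the value $\sigma$, that $g+tEa\in K$, that $g+tEa'\in K'$, and that both configurations are good. Clearly $\sum_{K,K'}\Gamma_\sigma(K,K')\le1$.

Given $a$, $a'$ and $Ea'$, the event $g+tEa\in K$ has probability $P_K(g+trEa',t\sigma)$. This is the quantity bounded in (B), so

$$\Gamma_\sigma(K,K')\le\bar\sigma^{-2k}e^{(2-\eta/2)kL}\pi(K)\pi(K').$$

In the expansion of $\mathbb EX^2$, use this bound for the larger of the two values of $\sigma$, and sum the other factor over $K,K'$. By (10),

$$\begin{aligned}\mathbb EX^2&=\sum_{\sigma,\sigma'}\omega(\sigma)\omega(\sigma')\sum_{K,K'}\frac{\Gamma_\sigma(K,K')\Gamma_{\sigma'}(K,K')}{\pi(K)\pi(K')}\\&\le2e^{(2-\eta/2)kL}\sum_\sigma\omega([0,\sigma])^2\,\bar\sigma^{-2k}\le e^{(2-\eta/2+o(1))kL}.\end{aligned}$$

Consequently $\tilde X:=X\mathbf 1\{X\le e^{(2-\eta/4)kL}\}$ has mean at least $c_0^2/5$ for large $k$.

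*Step 4: the marginals.* We check that

$$\mathbb E[\tilde X\mid E_G,E'_{G'}]\le\kappa^{|G|+|G'|}\qquad\text{for all }G,G'.\tag{12}$$

If both sets have more than $d'$ elements, the right side is at least $e^{2(1-\theta)^2dL}\ge e^{(2-\eta/4)kL}$, and (12) follows from the truncation.

Otherwise, by symmetry, assume $|G|\le d'$. For nonempty $G$, conditions (A) and (C) give

$$\mathbb P(y\in K,\ \text{good}\mid g,a,E_G)\le\pi(K)\,T_{G,K}\mathbf 1\{T_{G,K}\le\kappa^{|G|}\}.$$

So $\mathbb E[\psi_E(K)\mid E_G]\le\kappa^{|G|}\pi(K)$, and this also holds for empty $G$. Since $\sum_K\psi_{E'}(K)\le1$, inequality (12) follows.

*Step 5: conclusion.* Apply Corollary IV.2 to $\tilde X$, with $D=2d$. The required sample size is

$$N_0=O(\kappa k\ln k)=O(NLe^{-\theta L})=o(N).$$

Split the columns of $\Phi$ into disjoint groups of size $N_0+1$. In each group, let $g$ be $\sqrt{1-t^2}$ times the first column. With probability at least $c_0/12$, the other columns contain disjoint submatrices $E,E'$ with $\tilde X>0$. The groups are independent and their number tends to infinity, so with high probability some group succeeds. The coefficient vectors $(\sqrt{1-t^2},ta,0)$ and $(\sqrt{1-t^2},0,ta')$ give the required $x$ and $x'$. ■

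## V. The Optimal Bit Budget

It remains to find a light scale.

**Theorem V.1.** *Assume (1), let $m$ be arbitrary, and let $Q$ be an oblivious $R$-bit quantizer. Suppose that either*

*i. $\rho<2(1+\alpha)$, or*

*ii. the cells of $Q$ are convex and $\rho<2(1+\sqrt\alpha)^2$.*

*Then with high probability over the Gaussian matrix $\Phi$, there are $x,x'\in\mathcal X$ with $Q(\Phi x)=Q(\Phi x')$ and $\|x-x'\|_2>2\epsilon$. In particular, no decoder has accuracy $\epsilon$.*

*Proof:* Choose $\eta$, and then $h\le\eta/8$, so small that

$$\delta/h\ge2,\qquad(\alpha-2h)\,\delta/h>\rho+1,$$

and so that, in the respective cases,

$$\text{(i)}\quad2\alpha+2-\eta>\rho,\qquad\text{(ii)}\quad\big(\sqrt{2(\alpha-2h)}+\sqrt{2-\eta}\big)^2>\rho .$$

We show that with high probability some point of the finite grid $\{0,h,2h,\dots\}\cap[0,\alpha)$ is light for $y$. One grid point $u$ is then light with probability bounded below. Proposition IV.4 completes the proof, because $\sqrt2e^{-uL}>2e^{-\alpha L}$ for large $L$.

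*Case i.* Suppose that $f_y(0)\le\rho+o(1)$ and that no grid point is light. Starting at $u=0$, move to $u+h$ if (8) fails. Otherwise move to $u+v$, for some $v$ that violates (9). Stop on reaching or passing $\alpha$.

Since $f_y\ge0$, the total decrease of $f_y$ along this walk is at most $\rho+o(1)$. If every move is of the first kind, the decrease is at least $\alpha\delta/h>\rho+1$. If not, every move decreases $f_y$ by at least twice its length, and some move decreases it by a further $2-\eta$. The decrease is then at least $2\alpha+2-\eta$. Both alternatives are impossible for large $k$.

*Case ii.* Let $u\ge\alpha-h$ be the largest grid point below $\alpha$. By Proposition III.4, with high probability

$$\rho+o(1)\ge f_y(h)-f_y(u+v)\ge(u-h+v)\,\frac{f_y(u)-f_y(u+v)}{v}-o(1)$$

for every $v$ in (9). If (8) failed, the right side with $v=h$ would exceed $\rho+1-o(1)$. If (9) failed, then up to $o(1)$ it would be at least

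$$(\alpha-2h+v)\Big(2+\frac{2-\eta}v\Big)\ge\big(\sqrt{2(\alpha-2h)}+\sqrt{2-\eta}\big)^2,$$

by the Cauchy–Schwarz inequality. Both are impossible for large $k$, so $u$ is light. ■

*Remark V.2.* The theorems can be read as accuracy for a given budget. For fixed $\rho>2$, the supremum of the attainable exponents $\alpha$ is

$$\frac\rho2-1\quad\text{for oblivious quantizers},\qquad\Big(\sqrt{\rho/2}-1\Big)^2\quad\text{for those with convex cells}.$$

For $\rho\le2$, no oblivious quantizer attains a positive exponent.

*Remark V.3.* All estimates are uniform in $Q$. Theorem V.1 therefore also holds for dithered or otherwise random quantizers that are independent of $\Phi$, even if the decoder knows their randomness.

*Remark V.4.* The factor $2$ comes from asking for all of $\mathcal X$ at once, as in [7]. For one fixed $x$, the proof of Theorem II.3 needs a union bound over single rounded values instead of pairs, and random labels succeed whenever $\rho>1+\alpha$.

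*Remark V.5.* The decoders of Section II are not claimed to run in polynomial time, and the upper bounds concern exactly sparse, noiseless signals. The lower bounds use the Gaussian law of $\Phi$. We do not claim that $\Sigma\Delta$ quantization itself attains the threshold for convex cells.
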